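# Regular Schedules for Iterated Announcements of Ignorance over Copy-Closed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stan and Lin verify iterated public announcements over regular Kripke structures by learning the order in which states disappear. Their learner halts exactly when this order is regular, which already fails for the muddy children. We ask when the order can be *made* regular by postponing some removals. We prove that this is possible for every announcement that is monotone and *copy-closed*, meaning roughly that duplicating positions never destroys ignorance. This covers announcements of ignorance in puzzles where a fixed number of agents compare numbers or sets, and a formulation of the muddy children with no symmetry reduction. The proof extracts a regular order from the disappearance relation by the Graham–Rothschild theorem. For such announcements, the limit of the iteration is therefore effectively regular, and it is decidable whether the iteration terminates for all parameter values. For a syntactic subclass, termination is EXPTIME-hard and in NEXPTIME. In contrast, this subclass contains a system whose disappearance relation is regular under no encoding, and allowing one negated modality makes termination undecidable.

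## 1 Introduction

Take $n$ children, at least one of them muddy, and announce repeatedly that some muddy child does not know their own state. The worlds with one muddy child are discarded first, then those with two, and so on. Stan and Lin [13] call this ordering of the worlds the *disappearance relation*. They verify iterated announcements for all $n$ at once by learning an automaton for it. For the muddy children the relation compares two counts, so there is no such automaton, and they resort to a counting abstraction designed by hand.

Now discard the same worlds more slowly, one at a time in lexicographic order, with clean before muddy. Every removal is still justified: when the turn of a world comes, all worlds obtained from it by cleaning a child have gone. The limit is unchanged, and the order is regular. Moreover, this order was already present inside the disappearance relation. If child $i$ is replaced by $2^{n-1-i}$ copies, then comparing counts becomes comparing lexicographically.

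This suggests a question. *When does a non-regular disappearance relation contain a regular order that leads to the same limit?*

**Summary of Results.** We call an order of justified removals that reaches the limit a *schedule* (see §3). Our main result is that **every monotone, copy-closed announcement has a regular schedule** (see §4). The hypotheses involve neither symmetry nor a bound on the number of rounds, and they have a decidable sufficient condition. They allow set inclusion, disjointness, lower bounds on cardinalities and the order of numbers. In general they exclude exact cardinalities and the successor relation.

Regular schedules can be recognised, so searching for one is a semi-algorithm for the limit of any monotone announcement. It halts whenever the learner of [13] does, and also on every copy-closed input. For monotone, copy-closed announcements we can thus decide whether the iteration terminates, and whether it leads to a specified state of knowledge (see §5). When it terminates, there is a certificate whose size depends only on the alphabet.

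A better encoding cannot replace rescheduling. We construct a monotone, copy-closed announcement whose disappearance relation has an undecidable first-order theory over its Kripke structure (see §6). The same construction shows that the restrictions on the announcement and on its conclusion cannot simply be dropped.

## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$ and view a word of length $n$ as a function on $[n]$.

**Automata Background:** For words of equal length, $s\otimes t$ is the word of pairs $(s[i],t[i])$. Our relations only relate words of equal length. A relation is *regular* if the corresponding language of product words is. The lexicographic order is regular, and regular relations are effectively closed under first-order definitions. Every automatic structure has a decidable first-order theory [4].

**Announcements:** A *regular Kripke structure* $\mathcal M$ [13] has a regular state space $S\subseteq\Sigma^+$. Its indistinguishability relations $s\leadsto_i t$, for agents $i<|s|=|t|$, are given by one automaton. The logic PPAL has atoms $p_i$ about the $i$-th letter, Boolean connectives, index quantifiers and constraints, announcements, and modalities $\langle i\rangle$ ("agent $i$ considers it possible that"). The set $[\![\varphi]\!](\mathcal M)$ of states satisfying a closed formula is regular and computable [13, §4].

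An *ignorance formula* is a closed formula without announcements, built from modality-free formulas by $\wedge,\vee,\exists i,\forall i$ and $\langle i\rangle$. A *knowledge formula* is the negation of an ignorance formula.

**Operators:** An *operator* is a map $F:2^S\to2^S$ with $F(X)\subseteq X$ and $F(X\cap\Sigma^n)=F(X)\cap\Sigma^n$. Put
$$S_0=S,\qquad S_{k+1}=F(S_k),\qquad S_\infty=\bigcap_k S_k .$$
The sequence stabilises at each length, so $F(S_\infty)=S_\infty$. We say that $F$ *terminates* if $S_\infty=\emptyset$. For states of equal length, the *disappearance relation* $s\preceq t$ holds if $s\in S_k$ implies $t\in S_k$ for all $k$.

The operator is *monotone* if it preserves inclusion. In that case, induction on $k$ gives
$$X\subseteq F(X)\ \Longrightarrow\ X\subseteq S_\infty. \tag{1}$$
For $R\subseteq S\times S$, write ${\uparrow_R}s=\{t\in S: s\,R\,t\}$. The operator is *effective* if, for each regular $R$, the relation $\{(s,t):t\in F({\uparrow_R}s)\}$ is regular and computable from $R$.

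Announcing a closed PPAL formula $\varphi$ is the operator $F_\varphi(X)=[\![\varphi]\!](\mathcal M_{|X})$, where $\mathcal M_{|X}$ is the restriction of $\mathcal M$ to $X$. It is effective [13, §5.4], and it is monotone when $\varphi$ is an ignorance formula. The logic PPAL\* adds the iterated announcement $\{\varphi!\}^*\psi$. This holds at $s$ if, for some $k$, either $s\notin S_k$ or $\mathcal M_{|S_k},s\models\psi$.

## 3 Our Framework

We first define the certificates, and then the announcements for which they will be shown to exist.

### 3.1 Schedules

**Definition 3.1.** A *schedule* for $F$ is a relation $\trianglelefteq$ on $S$ that is a total preorder on each $S\cap\Sigma^n$ and satisfies, for every $s\in S$,
$$s\notin F({\uparrow}s)\qquad\text{or}\qquad [s]={\uparrow}s=F({\uparrow}s).$$
Here ${\uparrow}s={\uparrow_\trianglelefteq}s$, and $[s]$ is the equivalence class of $s$.

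The second alternative holds either for all members of a class or for none. So the first may be replaced by $[s]\subseteq{\uparrow}s\setminus F({\uparrow}s)$. With equality in place of this inclusion, we obtain the characterisation of $\preceq$ in [13, §5.1]. Thus $\preceq$ is the schedule that removes every refuted state immediately, while other schedules may keep some for later.

**Proposition 3.2.** *Let $F$ be monotone. For every schedule, $S_\infty=\{s\in S:s\in F({\uparrow}s)\}$. If $F$ is also effective, one can decide whether a regular relation is a schedule, and if so compute an automaton for $S_\infty$.*

*Proof.* If $s\in F({\uparrow}s)$, then the second alternative holds, and $s\in S_\infty$ by (1).

Conversely, suppose $X=S_\infty\cap\Sigma^n$ is nonempty, and let $s$ be a $\trianglelefteq$-least element of $X$. Then $X\subseteq{\uparrow}s$, so $s\in F(X)\subseteq F({\uparrow}s)$ and the second alternative holds at $s$. Every $t\in X$ therefore lies in $[s]$, which gives $t\in{\uparrow}t=F({\uparrow}t)$.

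Definition 3.1 and this description of $S_\infty$ are first-order in $S$, $\trianglelefteq$ and the relation $t\in F({\uparrow}s)$. The last claim follows. ∎

The *schedule search* enumerates automata over $\Sigma\times\Sigma$ until one recognises a schedule, and then returns $S_\infty$. It halts in particular when $\preceq$ is regular.

### 3.2 Copy-Closed Announcements

A *copy map* (also called a rigid surjection) is a surjection $h:[N]\to[n]$ with
$$\min h^{-1}(0)<\min h^{-1}(1)<\dots<\min h^{-1}(n-1).$$
It sends a word $w$ of length $n$ to the word $w^h=w\circ h$ of length $N$. In other words, it keeps the original positions in order and inserts copies of each position anywhere to its right. Copy maps compose, $w\mapsto w^h$ is injective, and $(s\otimes t)^h=s^h\otimes t^h$. A language is *closed under copying* if it contains every $w^h$ whenever it contains $w$. We apply this term to relations through their product words.

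The *pattern* $\mathrm{pat}(w)$ lists the distinct letters of $w$ in order of first occurrence. For example, $\mathrm{pat}(bbabca)=bac$. An alphabet has finitely many patterns, and an automaton can keep the pattern of its input in its state. Copying preserves patterns, and every nonempty word $w$ equals $\mathrm{pat}(w)^g$ for some copy map $g$.

**Definition 3.3.** An operator $F$ is *copy-closed* if, for every copy map $h:[N]\to[n]$ and every $X\subseteq S\cap\Sigma^n$, there is a set $Y$ with
$$X^h\subseteq Y\subseteq S\cap\Sigma^N\qquad\text{and}\qquad Y\setminus F(Y)\subseteq (X\setminus F(X))^h .$$

Thus, after adding auxiliary states if necessary, the announcement refutes only copies of states that it refuted before. Often no auxiliary states are needed.

**Definition 3.4.** A *copy-closed specification* is a pair $(\mathcal M,\varphi)$ such that:

- $\varphi$ is built by $\wedge$, $\vee$ and modalities $\langle a\rangle$ with constant $a$ from closed modality-free formulas, called *tests*;
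- $S$, the relations $\leadsto_a$ used in $\varphi$, and the sets of states satisfying each test are closed under copying.

**Proposition 3.5.** *It is decidable whether $(\mathcal M,\varphi)$ is a copy-closed specification. If it is, then $F_\varphi$ is monotone and copy-closed.*

*Proof.* Copying amounts to repeatedly inserting one letter to the right of an existing occurrence of that letter. The image of a regular language under one such insertion is effectively regular. Closure under copying is therefore an inclusion between regular languages.

Monotonicity holds because $\varphi$ is an ignorance formula. By induction on the construction of $\varphi$ from tests, $\mathcal M_{|X},s\models\varphi$ implies $\mathcal M_{|X^h},s^h\models\varphi$: a witness $t$ for a modality is replaced by $t^h$. So $Y=X^h$ satisfies Definition 3.3. ∎

**Example 3.6 (Sets and numbers).** Store a fixed number of subsets of $[n]$ on tracks of bits. Inclusion, disjointness, emptiness and comparison of least elements depend only on the pattern. Their Boolean combinations are therefore regular and closed under copying. So are lower bounds $|A|\ge k$. An extra track, constant along the word, can store finite data such as the outcomes of comparisons, and make them available as tests.

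Store a number as any set whose least element it is. Now take any puzzle with a fixed number of agents and of numbers in $[n]$, whose states, observations and tests are defined by $<$, $=$ and finite data. With any $\varphi$ of the form in Definition 3.4, it becomes a copy-closed specification. A tuple has several codes, but decoding is a bisimulation and so preserves the stages $S_k$. After this re-encoding, the highest number puzzle of [13, §6.2] is an instance, with
$$\varphi=\bigwedge_{a\in\{0,1\}}\big(\langle a\rangle p\wedge\langle a\rangle\neg p\big),$$
where $p$ says that agent 0 holds the higher number.

**Example 3.7 (Muddy children).** Let $S$ consist of the words over $\{c,m\}$ that contain an $m$, and let child $i$ see all letters except the $i$-th. Take the announcement $\varphi=\exists i:m_i\wedge\langle i\rangle\neg m_i$ of [13, §6.4], but keep the unreduced state space. Then $S_k$ consists of the words with more than $k$ letters $m$, so $\preceq$ is not regular.

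Nevertheless, $F_\varphi$ is copy-closed. Fix $X$ and $h$. For each $s\in F_\varphi(X)$, choose a muddy child $i$ whose cleaning gives a state $t\in X$. Cleaning the copies of $i$ one by one gives a chain of states from $s^h$ to $t^h$. Let $Y$ be $X^h$ together with all these chains. Each state of a chain other than the last lies in $F_\varphi(Y)$, because its successor is a witness. Hence only states of $(X\setminus F_\varphi(X))^h$ can be refuted in $Y$.

## 4 Existence of Regular Schedules

This section proves our main result.

**Theorem 4.1.** *Every monotone, copy-closed operator on a regular state space has a regular schedule.*

Fix such an operator $F$. We first show that valid orders of removal can be pulled back along copy maps. A Ramsey argument then finds copy maps along which the disappearance relation depends only on patterns. There is one complication: a state that disappears may have copies that survive. We handle it by covering the disappearing states with finitely many *boxes*, inside which certain copies are harmless.

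### 4.1 Rankings

**Definition 4.2.** A *ranking* is a map $\rho:\Sigma^n\to\mathbb N\cup\{\infty\}$ such that
$$\rho(s)<\infty\ \Longrightarrow\ s\notin F\big(\{t\in S\cap\Sigma^n:\rho(t)\ge\rho(s)\}\big).$$

The condition is automatic for $s\notin S$. Let $\tau(s)$ be the least $k$ with $s\notin S_k$, or $\infty$ if there is none.

**Lemma 4.3.**

1. *The restriction of $\tau$ to each $\Sigma^n$ is a ranking.*
2. *Every ranking on $\Sigma^n$ is infinite on $S_\infty\cap\Sigma^n$.*
3. *If $\rho$ is a ranking on $\Sigma^N$ and $h:[N]\to[n]$ is a copy map, then the pullback $s\mapsto\rho(s^h)$ is a ranking on $\Sigma^n$.*
4. *$S_\infty$ is closed under copying.*

*Proof.* (1) If $\tau(s)=k+1$, then the set in Definition 4.2 is $S_k\cap\Sigma^n$, and $s\notin F(S_k)$.

(2) Let $s$ minimise $\rho$ on $X=S_\infty\cap\Sigma^n$. Since $s\in F(X)$, monotonicity and Definition 4.2 force $\rho(s)=\infty$.

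(3) Let $\rho(s^h)<\infty$ and put $X=\{t\in S\cap\Sigma^n:\rho(t^h)\ge\rho(s^h)\}$. Suppose that $s\in F(X)$. Take $Y$ as in Definition 3.3, so that $s^h\in Y$. Choose $y\in Y$ minimising $\rho$, taking $y=s^h$ if possible.

As $\rho(y)$ is finite, monotonicity and Definition 4.2 give $y\notin F(Y)$. Hence $y=t^h$ for some $t\in X\setminus F(X)$. The definition of $X$ gives $\rho(y)\ge\rho(s^h)$, so $y=s^h$ by our choice. Injectivity now gives $t=s$, contradicting $s\in F(X)$.

(4) By (1) and (3), $s\mapsto\tau(s^h)$ is a ranking. By (2), it is infinite on $S_\infty$. ∎

### 4.2 The Ramsey Argument

We use the Graham–Rothschild theorem in its dual Ramsey form. Copy maps $[N]\to[k]$ correspond to partitions of $[N]$ into $k$ blocks.

**Theorem 4.4 (Graham and Rothschild [7]).** *For all $n\ge k\ge1$ and every finite set of colours, there is $N\ge n$ with the following property. For each colouring of the copy maps $[N]\to[k]$, there is a copy map $h:[N]\to[n]$ such that the maps $g\circ h$, for all copy maps $g:[n]\to[k]$, have the same colour.*

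The next lemma follows by the usual product argument.

**Lemma 4.5.** *Let $\Gamma$ and $K$ be finite sets and let $n,r\ge1$. There are $N_1,\dots,N_r$ such that, for every $\chi:\Gamma^{N_1}\times\dots\times\Gamma^{N_r}\to K$, there are copy maps $h_j:[N_j]\to[n]$ for which*
$$\chi(w_1^{h_1},\dots,w_r^{h_r}),\qquad w_1,\dots,w_r\in\Gamma^n,$$
*depends only on $\mathrm{pat}(w_1),\dots,\mathrm{pat}(w_r)$.*

*Proof.* Let $r=1$, and list the patterns $\pi_1,\dots,\pi_m$ of the words in $\Gamma^n$. Put $n_0=n$. Let $n_i$ be the number given by Theorem 4.4 for $n_{i-1}$, $k=|\pi_i|$ and $K$, and take $N_1=n_m$.

Apply the theorem to the colouring $g\mapsto\chi(\pi_m^g)$. We obtain $h:[n_m]\to[n_{m-1}]$ such that $w\mapsto\chi(w^h)$ is constant on the words with pattern $\pi_m$. Repeat with this new function and $\pi_{m-1}$, and so on down to $\pi_1$. Copying preserves patterns, so each step retains what the earlier ones achieved. The composite copy map is as required.

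For $r>1$, choose $N_1,\dots,N_{r-1}$ by induction, using the functions $\Gamma^n\to K$ as colours. Then choose $N_r$ by the case $r=1$, using the functions $\Gamma^{N_1}\times\dots\times\Gamma^{N_{r-1}}\to K$ as colours. Given $\chi$, first find $h_r$ such that the function $\chi(\cdot,\dots,\cdot,w^{h_r})$ depends only on $\mathrm{pat}(w)$. Then find $h_1,\dots,h_{r-1}$ for the colouring
$$(v_1,\dots,v_{r-1})\mapsto\big(w\mapsto\chi(v_1,\dots,v_{r-1},w^{h_r})\big).$$
The first choice lets us replace $w_r$ by any word with the same pattern. The second does the same for $w_1,\dots,w_{r-1}$. ∎

### 4.3 Boxes

A *box* is a language of nonempty words of the form
$$B=u_0\,\Gamma_1^+\,u_1\cdots\Gamma_r^+\,u_r,$$
where $r\ge0$, the $u_j$ are words and the $\Gamma_j$ are nonempty sets of letters.

We use a known consequence of Higman's lemma: every language closed under deleting letters is a finite union of concatenations of factors $\{a,\epsilon\}$ and $\Gamma^*$ [1].

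**Lemma 4.6.** *$\Sigma^+\setminus S_\infty$ is a finite union of boxes.*

*Proof.* Call this language $D$. By Lemma 4.3(4), $D$ is closed under deleting an occurrence of a letter other than its first.

Fix a nonempty pattern $\pi$. Let $D_\pi$ consist of the words of $D$ with pattern $\pi$, with the first occurrence of each letter marked. Let $E$ be the closure of $D_\pi$ under deleting letters. By the previous paragraph, $D_\pi$ consists exactly of the words of $E$ that contain all $|\pi|$ marked letters.

Decompose $E$ as above. No factor $\Gamma^*$ contains a marked letter, since no word of $E$ repeats one. Expand each factor $\{a,\epsilon\}$ into $a$ or $\epsilon$, and each $\Gamma^*$ into $\Gamma^+$ or $\epsilon$. Within each resulting concatenation, all words contain the same marked letters. Keep the concatenations that contain all of them, erase the marks, and take the union over $\pi$. ∎

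Fix a box $B$. A *shape* is a tuple $z=(z_1,\dots,z_r)$ of positive integers. Let $B_z=u_0\Gamma_1^{z_1}u_1\cdots\Gamma_r^{z_r}u_r$, and let $\|z\|$ be the length of its words. Any word $w$ of this length, over any alphabet, factors as $v_0w_1v_1\cdots w_rv_r$ with $|v_j|=|u_j|$ and $|w_j|=z_j$. Define
$$\mathrm{pat}_z(w)=\big(v_0,\mathrm{pat}(w_1),v_1,\dots,\mathrm{pat}(w_r),v_r\big).$$
For a fixed box and alphabet, these tuples lie in a finite set independent of $z$.

Copy maps $h_j:[z'_j]\to[z_j]$, placed side by side with identities on the factors $v_j$, form a copy map $h:[\|z'\|]\to[\|z\|]$. We call it *blockwise*. It satisfies
$$\mathrm{pat}_{z'}(w^h)=\mathrm{pat}_z(w)\qquad\text{and}\qquad (B_z)^h\subseteq B_{z'}. \tag{2}$$

**Lemma 4.7.** *Let $B$ be a box disjoint from $S_\infty$. There are a finite set $P_B$ and, for each shape $z$, a ranking $\rho_z$ on $\Sigma^{\|z\|}$ that is finite on $B_z$, such that for all $s,t\in\Sigma^{\|z\|}$,*
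$$\rho_z(s)<\infty\ \text{ and }\ \rho_z(s)\le\rho_z(t)\quad\Longleftrightarrow\quad \mathrm{pat}_z(s\otimes t)\in P_B. \tag{3}$$

*Proof.* If $r=0$, there is only one shape and $\mathrm{pat}_z$ records the whole word, so we may take $\tau$. Assume $r\ge1$, and put
$$C=\{s\otimes t:\tau(s)<\infty\text{ and }\tau(s)\le\tau(t)\}.$$

Fix $n$. Colour a tuple $(w_1,\dots,w_r)$ of words over $\Gamma=\Sigma\times\Sigma$ by the set
$$\{(v_0,\dots,v_r): |v_j|=|u_j|\text{ for all }j,\ \ v_0w_1v_1\cdots w_rv_r\in C\}.$$
These colours lie in a finite set that does not depend on the lengths of the $w_j$. Lemma 4.5 gives a shape $(N_1,\dots,N_r)$ and a blockwise copy map $h$ onto the shape $\bar n=(n,\dots,n)$, such that whether $(s\otimes t)^h\in C$ depends only on $\mathrm{pat}_{\bar n}(s\otimes t)$.

Put $\sigma_n(s)=\tau(s^h)$. This is a ranking by Lemma 4.3. It is finite on $B_{\bar n}$ by (2), since $B$ avoids $S_\infty$. By the choice of $h$, it satisfies (3) at the shape $\bar n$, with some set $P_n$ in place of $P_B$.

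There are finitely many possibilities for $P_n$. Let $P_B$ be one that occurs for infinitely many $n$. Given a shape $z$, choose such an $n$ with $n\ge\max_j z_j$, and any blockwise copy map $g$ from $\bar n$ onto $z$. Put $\rho_z(s)=\sigma_n(s^g)$. This is a ranking by Lemma 4.3(3). By (2), it is finite on $B_z$ and satisfies (3). ∎

### 4.4 Assembling the Schedule

*Proof of Theorem 4.1.* Decompose $\Sigma^+\setminus S_\infty$ by Lemma 4.6, and apply Lemma 4.7 to each box. Encode a box $B$ and a shape $z$ by a *label*: the word $\lambda$ of length $\|z\|$ whose $i$-th letter names $B$ and the factor containing position $i$. Write $\rho_\lambda$ for the corresponding ranking. The relation
$$T=\{(\lambda,s,t):\rho_\lambda(s)<\infty\text{ and }\rho_\lambda(s)\le\rho_\lambda(t)\}$$
is regular. Indeed, by (3), an automaton only has to check that $\lambda$ is a label and compute $\mathrm{pat}_z(s\otimes t)$, reading the factor boundaries from $\lambda$.

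For $s\in S$, let $\lambda(s)$ be the lexicographically least label $\lambda$ of length $|s|$ with $\rho_\lambda(s)<\infty$, that is, with $(\lambda,s,s)\in T$. It exists if $s\notin S_\infty$, because then $s$ lies in some $B_z$. It does not exist if $s\in S_\infty$, by Lemma 4.3(2).

Order the states outside $S_\infty$ lexicographically by the pair
$$\big(\lambda(s),\ \rho_{\lambda(s)}(s)\big),$$
and place the states of $S_\infty$ in one class above them. This gives a total preorder $\trianglelefteq$ at each length. It is first-order definable from $S$, $T$ and the lexicographic order, so it is regular.

It remains to check Definition 3.1. If $s\in S_\infty$, then $[s]={\uparrow}s=S_\infty\cap\Sigma^{|s|}$, which $F$ fixes. Otherwise, let $\lambda=\lambda(s)$ and take $t\in{\uparrow}s$.

- If $\lambda(t)=\lambda$, then $\rho_\lambda(t)\ge\rho_\lambda(s)$ by the definition of $\trianglelefteq$.
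- If $\lambda(t)$ is larger or undefined, then $\rho_\lambda(t)=\infty$.

Thus ${\uparrow}s\subseteq\{t:\rho_\lambda(t)\ge\rho_\lambda(s)\}$. Since $\rho_\lambda$ is a ranking and $F$ is monotone, $s\notin F({\uparrow}s)$. ∎

## 5 Application to PPAL\*

### 5.1 Model Checking

The construction in §4 starts from the unknown set $S_\infty$. No algorithm has to carry it out, since existence alone makes the schedule search halt.

**Theorem 5.1.** *Given a regular Kripke structure $\mathcal M$ and a closed PPAL formula $\varphi$ such that $F_\varphi$ is monotone and copy-closed, one can compute an automaton for $S_\infty$. For every knowledge formula $\psi$, one can also compute an automaton for $[\![\{\varphi!\}^*\psi]\!](\mathcal M)$. In particular, termination and the validity of $\{\varphi!\}^*\psi$ in $\mathcal M$ are decidable.*

*Proof.* Theorem 4.1 and Proposition 3.2 give $S_\infty$. A knowledge formula that is true at a state stays true when other states are removed. At each length, $S_k$ eventually equals $S_\infty$. Hence
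$$[\![\{\varphi!\}^*\psi]\!](\mathcal M)=(S\setminus S_\infty)\ \cup\ [\![\psi]\!](\mathcal M_{|S_\infty}).$$
The structure $\mathcal M_{|S_\infty}$ is regular, so the right-hand side is regular and computable. ∎

### 5.2 Complexity of Termination

For a set $P$ of patterns over $\Sigma\times\Sigma$, let $R_P=\{(s,t):\mathrm{pat}(s\otimes t)\in P\}$. It is recognised by a deterministic automaton with at most $3\,(|\Sigma|^2)!$ states.

**Corollary 5.2.** *A monotone, copy-closed operator terminates if and only if there is a set $P$ such that $R_P$ is a total preorder on each $\Sigma^n$, $n\ge1$, and no $s\in S$ belongs to $F(\{t\in S:s\,R_P\,t\})$.*

*Proof.* If $S_\infty=\emptyset$, apply Lemma 4.7 to the box $\Sigma^+$. Its rankings are finite everywhere, and by (3) they induce $R_P$ with $P=P_B$. The converse follows from Proposition 3.2. ∎

For the lower bound we use *population control* [3]. Here $m$ tokens start in the initial state $q_0$ of a complete nondeterministic automaton. In each round a controller chooses an action, and an opponent moves every token along a transition with that label. The controller wins if all tokens are simultaneously in a target state $f$. Deciding whether the controller wins for all $m$ is EXPTIME-complete [3, Theorem 2.5]. Restricting to $m\ge2$ does not change the answer [3, Proposition 2.3].

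**Theorem 5.3.** *Termination of copy-closed specifications, with state space, relations and tests given by nondeterministic automata, is in NEXPTIME. It is EXPTIME-hard, already for two agents whose relations are equivalences.*

*Proof.* For the upper bound, guess $P$, which has exponential size. Totality and transitivity of $R_P$ are emptiness tests on products of at most three deterministic automata of exponential size.

The existence of a state violating the last condition of Corollary 5.2 is an existential positive sentence. It has one variable for the state and one for each modality of $\varphi$. Its atoms are $S$, $R_P$, the relations $\leadsto_a$ and the tests. Its disjunctive normal form has at most exponentially many conjunctions, each of $O(|\varphi|)$ atoms. Each conjunction is checked on a product automaton in exponential time.

For the lower bound, take an instance of population control and add a reset action sending every state to $q_0$. The controller wins the original game from $q_0^m$ if and only if it wins the new game from every configuration. In one direction, it begins with a reset. In the other, a strategy that always decreases the number of rounds needed to win never returns to $q_0^m$, and so never resets when started there.

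The states of size $m\ge2$ are *nodes* $(u,u)$, for configurations $u$, and *$a$-edges* $(u,v)$, where action $a$ can take $u$ to $v$. A constant track records the kind of state. Agent 0 sees the first configuration and agent 1 sees the second. Announce
$$\Big(\mathit{node}\wedge u\ne f^m\wedge\bigwedge_a\langle0\rangle\mathit{edge}_a\Big)\ \vee\ \big(\neg\mathit{node}\wedge\langle1\rangle\mathit{node}\big).$$
This is a copy-closed specification of polynomial size. The nodes of $S_\infty$ form the largest set $W$ of configurations that excludes $f^m$ and in which every member has a successor in $W$ under every action. These are the configurations from which the controller loses. An edge survives only if some node does. Hence $S_\infty=\emptyset$ exactly when the instance is positive. ∎

## 6 Limits of the Approach

Monotonicity alone does not make the limit effectively regular: the reduction from counter machines in [13, §4] iterates an ignorance formula. We now show that the other restrictions in Theorem 5.1 also matter, and that re-encoding cannot replace rescheduling.

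**Theorem 6.1.** *The following hold already for number puzzles as in Example 3.6, with three agents whose relations are equivalences.*

1. *Validity of $\{\varphi!\}^*\psi$ in $\mathcal M$ is undecidable for copy-closed specifications $(\mathcal M,\varphi)$ and arbitrary closed PPAL formulas $\psi$.*
2. *Termination is undecidable if Definition 3.4 is relaxed to allow one negated modality in $\varphi$.*
3. *There is a fixed copy-closed specification for which $S$, equipped with finitely many tests, the agents' relations and $\preceq$, has an undecidable first-order theory. Hence no encoding of its states makes all of these regular.*

*Proof.* Consider finitely many polynomials in $x_1,\dots,x_d$ with natural coefficients. Write each polynomial $P$ as a sum of monomials with coefficient 1, allowing repetitions. A *$P$-item over $x\in[n]^d$* consists of the index of a summand $x_{i_1}\cdots x_{i_e}$ and numbers $y_1<x_{i_1},\dots,y_e<x_{i_e}$. There are exactly $P(x)$ such items. We order them lexicographically, which requires only comparisons and finite data.

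The states of size $n\ge3$ are:

- a *root* for each $x\in[n]^d$;
- the tuples $(x,P,u,v)$, where $u\ge v$ are $P$-items over $x$. Such a tuple is a *node* if $u=v$ and an *edge* otherwise.

Agent 0 sees $(x,P,u)$ and agent 1 sees $(x,P,v)$. At a root, both see $x$ and that it is a root. Agent 2 always sees only $x$. By Example 3.6, we obtain a copy-closed specification with
$$\varphi=\mathit{root}\vee(\mathit{node}\wedge\langle0\rangle\mathit{edge})\vee(\mathit{edge}\wedge\langle1\rangle\mathit{node}).$$

Roots never disappear. For any other state, let $j$ be the number of items smaller than $v$. By induction on $k$, a node lies in $S_k$ exactly when $k\le2j$, and an edge exactly when $k\le2j+1$. Indeed, an edge outlives its target node by one round, and a node outlives its last outgoing edge by one round. Thus
$$S_k\text{ contains a }P\text{-node over }x\quad\Longleftrightarrow\quad k\le2P(x)-2. \tag{4}$$

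Given a polynomial $R$ with integer coefficients, write $R^2=Q-P$, where $P$ and $Q$ have natural coefficients. Then $P(x)<Q(x)$ exactly when $R(x)\ne0$. Put
$$\psi=\langle2\rangle\mathit{node}_Q\wedge\neg\langle2\rangle\mathit{node}_P .$$
By (4), $\psi$ holds at the root $x$ at some stage if and only if $P(x)<Q(x)$.

(1) All states other than roots disappear. So $\{\varphi!\}^*\psi$ is valid exactly when $R$ has no zero in $\mathbb N^d$. This is undecidable [11].

(2) Replace the disjunct $\mathit{root}$ of $\varphi$ by
$$\mathit{root}\wedge\big(\neg\langle2\rangle\mathit{node}_Q\vee\langle2\rangle\mathit{node}_P\big).$$
Nodes and edges evolve as before. The root $x$ now disappears exactly when $P(x)<Q(x)$. The iteration therefore terminates if and only if $R$ has no zero.

(3) Every recursively enumerable set is Diophantine [11]. We may thus fix $R$ such that it is undecidable, given $m$, whether $R$ has a zero with $x_1=m$. Perform the construction for $P$, $Q$ and a third polynomial $L=x_1$. Such a zero exists exactly when there is a root $x$ for which:

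- the $L$-nodes over $x$ fall into exactly $m$ equivalence classes of $\preceq$; and
- every $Q$-node $s$ over $x$ satisfies $s\preceq t$ for some $P$-node $t$ over $x$.

The first condition says that $x_1=m$, and the second that $Q(x)\le P(x)$. Being "over $x$" is the relation of agent 2, so this is a first-order sentence computable from $m$. The theory is therefore undecidable, and the structure has no automatic presentation. ∎

## 7 Related and Future Work

**Related Work.** Regular Kripke structures, PPAL\* and the characterisation that Definition 3.1 relaxes are taken from Stan and Lin [13]. Their learner also handles non-monotone announcements and arbitrary conclusions, provided $\preceq$ is regular. For computing the limit of a monotone announcement, the schedule search halts on strictly more inputs. Searching for a regular ranking relation and checking it by automata is due to Lin and Rümmer [10], in the setting of liveness. Our contribution is the guarantee that a regular certificate exists.

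Two special cases of our setting have close predecessors. The first is population control, solved by Bertrand et al. [3] with a sharper complexity bound than ours. They also use the observation that an extra token can imitate an existing one. Their method relies on identical, unordered tokens and on a game over supports. Theorem 4.1 permits ordered positions and any monotone, copy-closed operator, and it yields a regular order on all states.

The second case is that of numbers. Lee [9] and Ben-Amram [2] construct lexicographic ranking functions for terminating size-change and monotonicity constraint systems. Branching-time logics with order constraints are also decidable [6], so we claim no novelty for the bare decidability of termination in pure number puzzles.

Replacing an arbitrary solution by a canonical one through a Ramsey theorem is an established method, used by Bodirsky, Pinsker and Tsankov [5] and by Klin et al. [8]. Canonical orders on combinatorial cubes were studied by Nešetřil et al. [12]. We are not aware of an earlier use of the Graham–Rothschild theorem to prove completeness of a regular model checking procedure.

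**Future Work.** We have not implemented the search. Schedules are not unique, so synthesis by SAT solving, as in [10], seems a better fit than exact learning. Theorem 5.3 leaves a gap between EXPTIME and NEXPTIME. When the limit is nonempty, our proof gives no explicit bound on the size of a regular schedule.
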